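\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemme}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Fm}{\mathbb{F}_m}
\newcommand{\cale}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Nor}{\mathcal{N}}

\title[Independence of periodic autocorrelations]{How many periodic autocorrelations of a random binary sequence can be independent?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The known evaluation of the largest periodic autocorrelation of a random binary sequence of prime length $m$ uses the fact that two autocorrelations are weakly dependent.
We determine how many of them can be asymptotically independent in total variation.
Every set of $o(m^{1/2})$ shifts between $1$ and $m/2$ has this property, and consecutive shifts show that this is sharp.
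Well chosen sets of any size $o(m^{3/4})$ have it, and no set of size at least $cm^{3/4}$ does, for any fixed $c>0$.
\end{abstract}

\maketitle

\section{Introduction}

This article concerns the joint law of the periodic autocorrelations of a random binary sequence.
Let $m$ be an odd prime and let $S_m=(s_j)_{j\in\Fm}$ be a sequence of independent uniform signs. Its autocorrelation at the shift $u$ is
\[C_u=C_u(S_m)=\sum_{j\in\Fm}s_js_{j+u}.\]
Since $C_u=C_{m-u}$, a \emph{set of shifts} will be a non-empty subset $U$ of $\{1,\dots,(m-1)/2\}$. Write $r=|U|$ and $C_U=(C_u)_{u\in U}$.
Let $C_U^*$ have the same marginals as $C_U$ but independent coordinates, and put
\[D(U)=d(C_U,C_U^*),\]
where $d$ is the total variation distance between the laws.
Thus $D(U)$ is the largest error made on the probability of an event by treating these autocorrelations as independent.
All limits are taken as the prime $m$ tends to infinity, with $r$ and $U$ depending on $m$.

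Our main result is the following.

\begin{theo}\label{main}~
\begin{enumerate}
\item[a)] $\max_{|U|=r}D(U)\to0$ if and only if $r=o(m^{1/2})$. The maximum tends to $1$ if $r/m^{1/2}\to\infty$.
\item[b)] $\min_{|U|=r}D(U)\to0$ if and only if $r=o(m^{3/4})$. The minimum tends to $1$ if $r/m^{3/4}\to\infty$.
If $r=o(m^{3/4})$ and $U$ is a uniformly random set of $r$ integers of $(m/3,m/2)$, then $D(U)\to0$ in probability.
\item[c)] If $U$ is a uniformly random set of $r$ integers of $(m/4,m/2)$, then $D(U)$ tends in probability to $0$ if $r=o(m^{2/3})$, and to $1$ if $r/m^{2/3}\to\infty$.
\end{enumerate}
\end{theo}

The three exponents come from additive relations between shifts.
Let $A=U\cup(m-U)$, let $N_k$ be the number of $(a_1,\dots,a_k)\in A^k$ with sum $0$ in $\Fm$, and set
\[\sigma=\Bigl(\frac{N_3}{m}+\frac{N_4}{m^2}\Bigr)^{1/2}.\]
Write $\hat\alpha(\xi)=\sum_a\alpha_ae^{2\pi\ii a\xi/m}$, and let $|\cdot|$ be the Euclidean norm. We call $U$ \emph{spread} if
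\[\sum_{\xi\in\Omega}|\hat\alpha(\xi)|^2\le m^{9/10}|\alpha|^2\]
whenever $\alpha$ is supported on $A$ and $\Omega\subset\Fm$ has at most $m^{4/5}$ elements.
Finally, let $Z$ be an independent standard Gaussian vector of $\R^U$ and put $D_\epsilon(U)=d(C_U+\epsilon\sqrt mZ,\,C_U^*+\epsilon\sqrt mZ)$, so that $D_0=D$.

\begin{theo}\label{crit}~
\begin{enumerate}
\item[a)] Fix $\epsilon\ge0$. If $D_\epsilon(U)\to0$, then $\sigma\to0$. If $\sigma\to\infty$, then $D_\epsilon(U)\to1$.
\item[b)] Fix $\epsilon>0$. If $\sigma\to0$, then $D_\epsilon(U)\to0$.
\item[c)] Fix $\delta>0$. If $\sigma\to0$, $U$ is spread and $\min U\ge\delta m$, then $D(U)\to0$.
\end{enumerate}
\end{theo}

So $\sigma\to0$ is the exact criterion for every set of shifts once an arbitrarily small proportion of noise is added. We do not know whether it is sufficient for every set without noise.

Several works deal with the dependence between autocorrelations.
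Rodier, Caullery and F\'erard \cite{RCF} proved that $\max_{u\ne0}|C_u|/\sqrt{2m\log m}\to1$ in probability.
Their key step bounds by $6e^2/m^2$ the probability that $|C_u|$ and $|C_v|$ both reach $\sqrt{2m\log m}$, for distinct shifts with $u+v<m/(2\log m)$. They obtain it by counting even sequences, which exist only when a signed sum of the shifts vanishes.
Schmidt \cite{Sch} had treated the aperiodic maximum, and Kasugai \cite{Kas} recently found its Gumbel limit.
These results concern particular events, namely that some autocorrelations are large. Ours concern all events at once, with an additive error $o(1)$, so they do not contain the tail bound of \cite{RCF}.

The question treated here comes from the even sequences of \cite{RCF}: each relation between shifts creates very little dependence, and we ask when the relations become numerous enough to be seen.
The closest analogue that we know is the work of Brennan, Bresler and Huang \cite{BBH} on Gaussian Wishart matrices with masked entries, where the distance to independence is governed by counts of small subgraphs. Our test statistics are modelled on their triangle and $4$-cycle statistics.

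The main difficulty in the binary case is that $C_U$ lives on a lattice, so that we need local limit theorems in dimension up to $o(m^{3/4})$.
Local limit theorems in growing dimension were proved by Kuperberg, Lovett and Peled \cite{KLP} and by Franks and Saks \cite{FS} for linear functions of independent variables.
Here the functions are quadratic. After conditioning they become linear, but all the coefficient vectors are then built from the same signs. We deal with this by an entropy argument (lemma \ref{minorspread}).

The preliminary section proves a Gaussian approximation and states two local limit theorems. We then deduce the theorems. The local limit theorems are proved in an Appendix.

\section{Preliminaries}

The expectation is denoted by $\cale$. The letters $c$ and $K$ denote positive constants which may change from line to line and may depend on the fixed parameters.
We let $V$ be uniform on $[-2,2]^U$ and independent of everything else.

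An \emph{edge of length $u$} is a monomial $z_jz_{j+u}$. A monomial is \emph{even} if all its exponents are even, and \emph{odd} otherwise.
A tuple $(u_1,\dots,u_k)\in U^k$ is \emph{balanced} if $\pm u_1\pm\dots\pm u_k=0$ in $\Fm$ for some signs. There are at most $N_k$ balanced $k$-tuples.
The first assertion below is \cite[Lemma 7]{RCF}.

\begin{lemme}\label{even}
If a product of edges is even, then the tuple of their lengths is balanced.
Moreover $r^4/m^3\le\sigma^2$, and $N_km^{2-k}\le\sigma^2$ for all $k\ge3$.
\end{lemme}

\begin{proof}
A multigraph with even degrees is a union of edge-disjoint closed walks, and orienting them gives the signs.
The formula $N_k=m^{-1}\sum_\xi\hat1_A(\xi)^k$, in which $\hat 1_A$ is real, gives $N_4\ge(2r)^4/m$ and $N_k\le(2r)^{k-4}N_4$ for $k\ge4$.
\end{proof}

\begin{lemme}\label{marg}
We have $C_u\equiv m\pmod 4$. If $r\le m^{3/4}$, then $d(C_U^*+V,\sqrt mZ)\to0$.
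\end{lemme}

\begin{proof}
As $m$ is prime, the edges of length $u$ form one cycle. Hence $C_u=m-2l$, where $l$ is binomial with parameters $(m,1/2)$, conditioned to be even.
For even $l$, the density of $C_u+V_u$ within distance $2$ of $m-2l$ is $\binom ml2^{-m-1}$.
By Stirling's formula, on $[-\sqrt m\log m,\sqrt m\log m]$ this is the density of $\Nor(0,m)$ multiplied by $1+O(m^{-1/2}\log m)$. Both laws have mass $O(1/m)$ outside this interval.
Their squared Hellinger distance is therefore $O(m^{-1}\log^2m)$, and this quantity is subadditive for product measures.
\end{proof}

Let $I\subset\Fm$ be a set, possibly empty, with $(I-I)\cap A=\emptyset$. Put
\[y=(s_j)_{j\notin I},\qquad v_j=(s_{j+u}+s_{j-u})_{u\in U},\qquad \Sigma=\sum_{j\in I}v_jv_j^T.\]
Then $C_U=C^0+\sum_{j\in I}s_jv_j$, where $C^0$ and the $v_j$, $j\in I$, depend only on $y$.
Let $z$ be obtained from $S_m$ by replacing the signs on $I$ by independent standard Gaussian variables. Define
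\[X=X(z)=m^{-1/2}C_U(z),\qquad \Delta_j=m^{-1/2}\bigl(z_j(z_{j+u}+z_{j-u})\bigr)_{u\in U}.\]
Multiplying $z_j$ by $\tau$ changes $X$ into $X-(1-\tau)\Delta_j$.

For a random tensor $T$ indexed by $U^k$, where $k\le8$, put $\|T\|^2=\cale\sum T(u_1,\dots,u_k)^2$.
We call $T$ \emph{local} if each entry $T(u_1,\dots,u_k)$ is $m^{-k/2}$ times a linear combination of products of $k$ edges of lengths $u_1,\dots,u_k$ in which, for every $j$, the absolute values of the coefficients of the products containing $z_j$ have sum $O(1)$.
Products are treated formally, without using $s_j^2=1$. We write $T=T^{\rm ev}+T^{\rm odd}$ according to their parity.

\begin{lemme}\label{tensor}
Let $T$ be local of order $k$. Then $\|T^{\rm ev}\|=O(\sigma)$ if $k\ge3$, and $\|T\|=O(\sigma)$ if $k\ge4$.
\end{lemme}

\begin{proof}
An entry of $T^{\rm ev}$ has $L^2$ norm $O(m^{1-k/2})$ and vanishes unless its index is balanced. So $\|T^{\rm ev}\|^2=O(N_km^{2-k})$.
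An odd monomial is orthogonal to every monomial with which it shares no variable. So $\|T^{\rm odd}\|^2=O(r^km^{1-k})$. Now apply lemma \ref{even}.
\end{proof}

The next proof uses a discrete form of the cumulant expansion of Nourdin and Peccati \cite{NP}.

\begin{prop}\label{gauss}
Assume that $\sigma\to0$. Let $\epsilon=\epsilon(m)\ge1/m$, and suppose that for a fixed $\lambda\in(0,1]$ we have $m^{-1}\Sigma+\epsilon^2\Id\ge\lambda\Id$ with probability at least $1-m^{-16}$. Then
\[d\bigl(X+\epsilon Z,\sqrt{1+\epsilon^2}\,Z\bigr)\to0.\]
\end{prop}

\begin{proof}
Let $F$ be smooth and compactly supported, with $|F|\le1$. For $0\le t\le1$ put $G_t(x)=\cale F(\sqrt t\,x+\sqrt{1-t+\epsilon^2}\,Z)$.
For a tensor $T$ of order $k$ write $[T]=\cale\langle T,\nabla^kG_t(X)\rangle$. Gaussian integration by parts gives
\begin{equation}\label{interp}
\frac{d}{dt}\cale G_t(X)=\frac1{2t}\bigl([X]-[\Id]\bigr).
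\end{equation}

We first claim that if $2\le k\le8$ and the entries of $T$ are polynomials of degree at most $2k$ in $z$, then for all $j$ and all $\tau\in[-1,1]$,
\begin{equation}\label{smooth}
\bigl|\cale\langle T,\nabla^kG_t(X-(1-\tau)\Delta_j)\rangle\bigr|\le Kt\|T\|.
\end{equation}
Condition on $y$. The argument of $F$ takes the form $x_0+Mg$, where $g=((z_l)_{l\in I},Z)$ is standard Gaussian.
Let $b^2$ be the least eigenvalue of $MM^T$. Always $b\ge\epsilon\ge1/m$.
For $\tau=1$ we have $MM^T=t\Sigma/m+(1-t+\epsilon^2)\Id$, and changing $\tau$ alters at most $2r$ entries of $M$, each by $O(m^{-1/2})$. As $r=o(m)$, we have $b\ge\sqrt\lambda/2$ with probability at least $1-m^{-16}$. Hence $\cale b^{-2k}\le K$.

Put $\Phi(g)=F(x_0+Mg)$ and $M'=(MM^T)^{-1}M$. Then $\nabla^kF(x_0+Mg)=M'^{\otimes k}\nabla^k\Phi(g)$, and $M'$ has operator norm $1/b$.
Only the Hermite components $\Phi_l$ of $\Phi$ of degree $l\le3k$ contribute to the pairing with $T$, and $\|\nabla^k\Phi_l\|^2\le l^k\|\Phi_l\|^2$.
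So the conditional expectation is at most $Kt^{k/2}b^{-k}\cale(|T|^2\mid y)^{1/2}$ in absolute value. The Cauchy--Schwarz inequality gives \eqref{smooth}.

Now let $T$ be local of order $k\le3$. Assign each odd product to a variable which has an odd exponent in it. This gives $T^{\rm odd}=\sum_jT_j$, with $T_j$ odd in $z_j$.
By the symmetry $z_j\mapsto-z_j$,
\[[T_j]=\tfrac12\cale\langle T_j,\nabla^kG_t(X)-\nabla^kG_t(X-2\Delta_j)\rangle.\]
Apply Taylor's formula with an integral remainder involving $\nabla^8G_t$. We have $\|T_j\otimes\Delta_j^{\otimes(8-k)}\|=O(r^4/m^4)$. So, by \eqref{smooth} and lemma \ref{even},
\begin{equation}\label{expand}
[T^{\rm odd}]=\sum_{l=1}^{7-k}\frac{(-2)^{l-1}}{l!}\Bigl[\sum_jT_j\otimes\Delta_j^{\otimes l}\Bigr]+O(t\sigma^2).
\end{equation}
The tensors on the right are local, because in a given entry a given variable occurs in $\Delta_j^{\otimes l}$ for at most $2l+1$ values of $j$.

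By \eqref{smooth} and lemma \ref{tensor}, $[T]=O(t\sigma)$ for local tensors of order at least $4$. By \eqref{expand} and lemma \ref{tensor}, the same holds in order $3$. By \eqref{expand} again, $[T^{\rm odd}]=O(t\sigma)$ in order $2$.
The same expansion applied to $X=\sum_j\Delta_j/2$ then gives
\[[X]=[\Gamma^{\rm ev}]+O(t\sigma),\qquad \Gamma=\tfrac12\sum_j\Delta_j\otimes\Delta_j.\]
The matrix $\Gamma^{\rm ev}$ is diagonal. Its entries $m^{-1}\sum_jz_j^2z_{j+u}^2$ have mean $1$ and variance $O(1/m)$, so $\|\Gamma^{\rm ev}-\Id\|=O(\sqrt{r/m})$.
Thus \eqref{interp} is $O(\sigma+\sqrt{r/m})$ uniformly in $t$ and $F$, and we integrate over $t$.
\end{proof}

To dispense with the noise we need two local limit theorems.

\begin{prop}\label{lltspread}
Under the hypotheses of theorem \ref{crit} c), let $n=\lfloor\delta m\rfloor$ and $I=\{1,\dots,n\}$.
For large $m$, we have $n\Id\le\Sigma\le3n\Id$ with probability at least $1-m^{-16}$.
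Moreover, the distance between $\Nor(0,\Sigma)$ and the conditional law of $\sum_{j\in I}s_jv_j+V$ given $y$ tends to $0$ in probability.
\end{prop}

\begin{prop}\label{lltsmall}
If $r=o(m^{1/2})$, then $d(C_U+V,\sqrt mZ)\to0$.
\end{prop}

Both are proved in section \ref{app}.

\section{Proof of theorems \ref{main} and \ref{crit}}

We begin with the lower bound.

\begin{proof}[Proof of theorem \ref{crit} a)]
Passing to a subsequence, assume that $\sigma\ge c$.
For $k=3,4$, let $\mathcal B_k$ be the family of balanced sets of $k$ distinct elements of $U$.
The solutions counted by $N_k$ in which two terms agree up to sign number $O(r^{k-2})$. So $N_k\le2^kk!\,|\mathcal B_k|+O(r^{k-2})$.
By lemma \ref{even}, $r/m=o(\sigma^2)$. Hence $|\mathcal B_k|m^{2-k}\ge c\sigma^2$ for some $k\in\{3,4\}$. Put
\[Q=|\mathcal B_k|^{-1/2}\sum_{B\in\mathcal B_k}\ \prod_{u\in B}\bigl(m^{-1/2}C_u+\epsilon Z_u\bigr),\]
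and define $Q^*$ in the same way from $C_U^*$. Then $\cale Q^*=0$ and $\|Q^*\|_2^2=(1+\epsilon^2)^k$.
In the expansion of $\prod_{u\in B}C_u$ every term has a non-negative expectation, and the $m$ translates of a closed polygon give $m$ terms equal to $1$. Therefore $\cale Q\ge c\sigma$.

We use two facts on multilinear polynomials of degree at most $8$ in independent signs and standard Gaussian variables.
If the monomials containing any one variable carry at most a fraction $\tau$ of the variance, then replacing all the variables by Gaussian ones changes the distribution function uniformly by $O(\tau^{1/64})$ \cite[Theorem 2.1]{MOO}.
For Gaussian variables, $P(|Q|\le\eta\|Q\|_2)\le K\eta^{1/8}$ for all $\eta>0$ \cite{CW}.

Reduce $Q$ using $s_j^2=1$, and write each $Z_u$ as a normalised sum of $m$ independent Gaussian variables. As $Q$ is invariant under translations of $S_m$, we can take $\tau=8/m$. Hence, uniformly in $\eta$,
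\[P(|Q|\le\eta\|Q\|_2)\le K\eta^{1/8}+o(1).\]
If $\|Q\|_2\to\infty$, then $|Q|\to\infty$ in probability while $Q^*$ is tight, and so $D_\epsilon(U)\to1$. This is the case when $\sigma\to\infty$.
If $\|Q\|_2$ stays bounded, an optimal coupling gives
\[c\le\cale Q-\cale Q^*\le D_\epsilon(U)^{1/2}(\|Q\|_2+\|Q^*\|_2),\]
so $D_\epsilon(U)$ stays away from $0$.
\end{proof}

\begin{proof}[Proof of theorem \ref{crit} b) and c)]
By lemma \ref{even}, $r=o(m^{3/4})$.

For b), proposition \ref{gauss} with $I=\emptyset$ shows that $C_U+\epsilon\sqrt mZ$ is at distance $o(1)$ from $\Nor(0,m(1+\epsilon^2)\Id)$.
So is $C_U^*+V+\epsilon\sqrt mZ$, by lemma \ref{marg}. Removing $V$ changes the law by $O(\sqrt{r/m})$, because $|V|\le2\sqrt r$.

For c), use proposition \ref{lltspread}. Except for a set of $y$ of probability $o(1)$, the conditional law of $C_U+V$ is at distance $o(1)$ from $\Nor(C^0,\Sigma)$, and hence from $\Nor(C^0,\Sigma+m^{-1}\Id)$.
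The latter is the conditional law of $\sqrt m(X+Z/m)$. Proposition \ref{gauss} with $\epsilon=1/m$ now gives $d(C_U+V,\sqrt mZ)\to0$.
Since $C_U$ and $C_U^*$ lie in the same coset of $4\Z^U$, we have
\begin{equation}\label{dither}
D(U)=d(C_U+V,C_U^*+V),
\end{equation}
and lemma \ref{marg} finishes the proof.
\end{proof}

Next we produce spread sets.

\begin{lemme}\label{random}
Let $r\le m^{3/4}$. A uniformly random set of $r$ integers of $(m/3,m/2)$, or of $(m/4,m/2)$, is spread with probability $1-o(1)$.
\end{lemme}

\begin{proof}
Let $u_1,u_2,\dots$ be independent and uniform in $\Fm$. By \cite[Theorem 12.31]{FR}, if $q\ge Kk\log^4m$, then with probability $1-o(1)$ we have $\sum_{l\le q}|\hat x(u_l)|^2\le2q|x|^2$ for all complex vectors $x$ with at most $k$ non-zero entries.
Take $k=\lfloor m^{4/5}\rfloor$ and $q=\lceil m^{0.85}\rceil$.
Let $U$ consist of the first $r$ distinct $u_l$ falling in the interval. This set is uniformly distributed, and with probability $1-o(1)$ it lies in $\{u_1,\dots,u_q\}$.
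Then, for $|\Omega|\le k$, the submatrices $U\times\Omega$ and $(-U)\times\Omega$ of the Fourier matrix have squared norm at most $2q$. So the submatrix $A\times\Omega$ has squared norm at most $4q\le m^{9/10}$.
\end{proof}

\begin{proof}[Proof of theorem \ref{main}]
a) Sufficiency follows from proposition \ref{lltsmall}, lemma \ref{marg} and \eqref{dither}.
For $U=\{1,\dots,r\}$ we have $N_3\ge\binom r2$, so theorem \ref{crit} a) gives the other assertions.

b) The lower bounds follow from $\sigma^2\ge r^4/m^3$ and theorem \ref{crit} a).
If $U\subset(m/3,m/2)$, then a sum of three elements of $A$ lies strictly between $m$ and $2m$, so $N_3=0$.
For random $U$, separating the solutions in which two terms agree up to sign gives $\cale N_4=O(r^4/m+r^2)$.
Thus $\sigma\to0$ in probability when $r=o(m^{3/4})$. We conclude by lemma \ref{random} and theorem \ref{crit} c).

c) Here $\cale N_3=O(r^3/m+r)$ and the bound on $\cale N_4$ is unchanged, so the same argument applies when $r=o(m^{2/3})$.
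The interval contains $\asymp m^2$ triples with sum $m$. The number of these contained in $U$ has mean $\asymp r^3/m$ and variance $O(r^3/m+r^5/m^2)$.
If $r/m^{2/3}\to\infty$, Chebyshev's inequality shows that $\sigma\to\infty$ in probability, and theorem \ref{crit} a) applies.
\end{proof}

\section{Appendix: proof of propositions \ref{lltspread} and \ref{lltsmall}}\label{app}

Let $\T=[-\pi/4,\pi/4]^U$. To $\theta\in\R^U$ we associate the sequence $\alpha$ supported on $A$ with $\alpha_u=\alpha_{m-u}=\theta_u$.
Write $(\alpha\star x)_j=\sum_a\alpha_ax_{j+a}$, so that $\theta\cdot v_j=(\alpha\star s)_j$. The dot product is extended bilinearly to complex vectors.

\subsection{A saddle point lemma.}

Let $r=o(m)$, let $W$ be a bounded random vector in a coset of $4\Z^U$, and let $\Sigma$ be any deterministic symmetric matrix with $cm\Id\le\Sigma\le Km\Id$. Put
\[\Pi(\omega)=e^{-\omega\cdot\Sigma\omega/2}\,\cale e^{\omega\cdot W}.\]
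We evaluate this function at a random point $\omega=h+\ii\theta$, where $h$ and $\theta$ are independent with law $\Nor(0,\Sigma^{-1})$.
Gradients and Hessians refer to the coordinates $\Sigma^{1/2}\omega\in\R^{2r}$, in which $\omega$ is standard Gaussian.

\begin{lemme}\label{saddle}
Let $H\subset\R^U$ and $\Theta\subset\T$ be convex, with $P(\omega\in B)\to1$ for $B=H+\ii\Theta$. Let $\Psi$ be a smooth function with $\Psi\ge\log|\Pi|$ on $B$. Assume that
\begin{enumerate}
\item[(i)] the Hessian of $\Psi$ has operator norm at most $1/8$ on $B$;
\item[(ii)] $\Pi(\omega)\to1$, $\Psi(\omega)\to0$ and $|\nabla\Psi(\omega)|\to0$ in probability;
\item[(iii)] $\det(\Sigma)^{1/2}e^{-h\cdot\Sigma h/2}\int_{\T\setminus\Theta}|\cale e^{(h+\ii\theta)\cdot W}|\,d\theta\to0$ in probability.
\end{enumerate}
Then $d(W+V,\Nor(0,\Sigma))\to0$.
\end{lemme}

\begin{proof}
The vector $x=\Sigma h$ has law $\Nor(0,\Sigma)$. Let $w$ be the point of the coset nearest to $x$.
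By Fourier inversion, the density of $W+V$ at $x$ is $(2\pi)^{-r}\int_\T\cale e^{\omega\cdot(W-w)}d\theta$. Its ratio to the Gaussian density is therefore
\begin{equation}\label{ratio}
e^{h\cdot(x-w)}\,\cale_\theta\bigl(1_\T(\theta)e^{\ii\theta\cdot(x-w)}\Pi(\omega)\bigr).
\end{equation}
It suffices to show that this tends to $1$ in probability.

Given $h$, the variable $\theta\cdot(x-w)$ is centred with variance $O(r/m)$.
Put $g=\Sigma^{-1}w$. Then $|g|\to0$ in probability and $h\cdot(x-w)=g\cdot(x-w)+O(r/m)$.
Given $w$, the density of $x-w$ is, up to a factor $1+o(1)$, the product density proportional to $e^{-g\cdot\xi}$ on $[-2,2]^U$. Under the latter, $g\cdot\xi$ has mean and variance $O(|g|^2)$.
So both exponentials in \eqref{ratio} tend to $1$ in probability.

Maurey's inequality \cite{Mau} states that $\int e^{f_1}d\gamma\int e^{f_2}d\gamma\le1$ for the standard Gaussian measure $\gamma$ whenever $f_1(a)+f_2(b)\le|a-b|^2/4$ for all $a,b$.
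Let $B'$ be the part of $B$ on which $\Psi\le1$ and $|\nabla\Psi|\le1$. For $a\in B$ and $b\in B'$ at distance $\ell$, (i) gives
\[2\Psi(a)\le2+2\ell+\ell^2/8\le10+\ell^2/4.\]
Take $f_1=2\Psi$ on $B$ and $f_2=-10$ on $B'$, with the value $-\infty$ elsewhere. We obtain $\cale(1_B|\Pi|^2)\le e^{10}/P(B')=O(1)$.
With (ii), this shows that $1_Be^{\ii\theta\cdot(x-w)}\Pi\to1$ in $L^1$. The contribution of $\T\setminus\Theta$ to \eqref{ratio} is negligible by (iii).
\end{proof}

\subsection{Large frequencies for a spread set.}

In this subsection and the next, the hypotheses of proposition \ref{lltspread} are in force. Put $L=m^{0.76}$.

\begin{lemme}\label{minorspread}
For all large $m$ and all $\theta\in\T$ with $|\theta|\ge m^{-1/9}$,
\[P\Bigl(\sum_{j=1}^n\sin^2(\theta\cdot v_j)\le L\Bigr)\le e^{-L}.\]
\end{lemme}

\begin{proof}
Index the signs by $1,\dots,m$. For $1\le j\le n$ and $a\in A$ we have $n<j+a\le m$, so no reduction modulo $m$ occurs in $(\alpha\star s)_j$.
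Let $b$ be the least integer with $\sum_{a\le b}\alpha_a^2\ge m^{-2/9}$, and let $\beta$ be the restriction of $\alpha$ to $\{a\le b\}$. Then $m^{-2/9}\le|\beta|^2\le1$.

Let $\Omega=\{\xi:|\hat\beta(\xi)|>m^{1/10}|\beta|\}$. Parseval's formula gives $|\Omega|\le m^{4/5}$. As $U$ is spread, it follows that $|\Omega|\le m^{7/10}$.
Write $\beta=\beta'+\beta''$, where $\hat\beta'=1_\Omega\hat\beta$. Both parts are real, and
\begin{equation}\label{split}
|\beta'|^2\le m^{-1/10}|\beta|^2,\qquad|\beta''|\le|\beta|,\qquad\max|\hat\beta''|\le m^{1/10}|\beta|.
\end{equation}

Suppose that the event of the lemma has probability greater than $e^{-L}$.
Partition it according to the integer parts of the real and imaginary parts of $\hat s(\xi)$, $\xi\in\Omega$.
There are at most $(2m+1)^{2|\Omega|}\le e^L$ classes, so some class $E$ has probability at least $e^{-2L}$. Fix $s^0\in E$. By Parseval's formula,
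\begin{equation}\label{frozen}
|\beta'\star(s-s^0)|^2\le2|\beta|^2\qquad(s\in E).
\end{equation}

From now on $s$ is uniform on $E$. We couple it with independent signs in the manner of Marton \cite{Mar}.
Put $\mu_j=\cale(s_j\mid s_{j+1},\dots,s_m)$. Take independent variables $Y_j$ uniform on $[-1,1]$, and for $j=m,m-1,\dots,1$ set
\[s_j=\operatorname{sgn}(Y_j+\mu_j),\qquad\tilde s_j=\operatorname{sgn}(Y_j).\]
The chain rule for relative entropy and Pinsker's inequality give $\cale|\mu|^2\le4L$.
The variables $e_j=s_j-\tilde s_j-\mu_j$ are martingale differences for this order, and $\cale|e|^2\le2\sum_j\cale|\mu_j|\le4\sqrt{Lm}$. Now
\[\beta\star s-\beta'\star s^0-\beta\star\tilde s=\beta'\star(s-s^0)-\beta'\star\tilde s+\beta''\star\mu+\beta''\star e.\]
By \eqref{split}, \eqref{frozen} and the orthogonality of the $\tilde s_j$ and of the $e_j$, the mean squared norms of the four terms on the right are at most $|\beta|^2$ times
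\[2,\qquad m^{9/10},\qquad 4m^{1/5}L,\qquad 4\sqrt{Lm}\]
respectively. Each of these is $o(m)$. Hence, for $1\le j\le n$,
\[\theta\cdot v_j=p_j+(\beta\star\tilde s)_j+\varepsilon_j,\qquad \sum_j\cale\varepsilon_j^2=o(m|\beta|^2),\]
where $p_j=(\beta'\star s^0)_j+\sum_{a>b}\alpha_as_{j+a}$.

The variable $p_j$ depends only on the $Y_l$ with $l>j+b$, and $(\beta\star\tilde s)_j$ only on those with $l\le j+b$. So they are independent.
Since $0\le\cos2\beta_a\le e^{-2\beta_a^2}$, we get
\[\cale\sin^2\bigl(p_j+(\beta\star\tilde s)_j\bigr)\ge\frac12\Bigl(1-\prod_a\cos2\beta_a\Bigr)\ge\frac{|\beta|^2}3.\]
Summing over $j$ and using $s\in E$ gives $n|\beta|^2/3\le2L+o(m|\beta|^2)$. This is impossible for large $m$, because $m|\beta|^2\ge m^{7/9}$ and $L=o(m^{7/9})$.
\end{proof}

\subsection{Proof of proposition \ref{lltspread}.}

We use the following case of \cite[Theorem 1.1]{KMR}. Let $k=\lfloor m^{4/5}\rfloor$ and let $J\subset\Fm$ be a fixed set with $|J|\ge Kk\log^4m$. Then, with probability at least $1-m^{-\log m}$, every $x$ with at most $k$ non-zero entries satisfies
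\[\tfrac12|J|\,|x|^2\le\sum_{j\in J}(x\star s)_j^2\le\tfrac32|J|\,|x|^2.\]
Taking $J=I$ and $x=\alpha$ gives $n\Id\le\Sigma\le3n\Id$.
Put $f_j=\Sigma^{-1/2}v_j$. Then $\sum_{j\in I}f_jf_j^T=\Id$ and $|f_j|=O(m^{-1/8})$.
Taking for $J$ a set of $\lceil m^{9/10}\rceil$ elements containing $A$ gives $|\sum_jx_jv_j|^2\le Km^{9/10}|x|^2$ for the same vectors $x$. Hence
\begin{equation}\label{few}
\sum_{j\in I'}f_jf_j^T\le Km^{-1/10}\Id\qquad\text{for all }I'\subset I\text{ with }|I'|\le m^{4/5}.
\end{equation}
When all the variables are signs, $m^{-2}\sum_{j\in I}v_j^{\otimes4}=\sum_{j\in I}\Delta_j^{\otimes4}$ is a local tensor. By lemma \ref{tensor}, with probability $1-o(1)$,
\begin{equation}\label{four}
\sum_{j,l\in I}(f_j\cdot f_l)^4=\Bigl|\sum_{j\in I}f_j^{\otimes4}\Bigr|^2\le n^{-4}\Bigl|\sum_{j\in I}v_j^{\otimes4}\Bigr|^2\le\sigma.
\end{equation}
Let $\Theta=\{\theta:|\theta|\le m^{-1/9}\}$. By lemma \ref{minorspread} and Markov's inequality, with probability $1-o(1)$,
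\begin{equation}\label{arcs}
\int_{\T\setminus\Theta}\exp\Bigl(-\frac14\sum_{j\in I}\sin^2(\theta\cdot v_j)\Bigr)d\theta\le e^{-L/5}.
\end{equation}

Fix any $y$ with all these properties. We apply lemma \ref{saddle} to $W=\sum_{j\in I}s_jv_j$, with $H=\{h:\max_{j\in I}|h\cdot v_j|\le\eta\}$ and $\eta=m^{-1/200}$.
Put $\zeta_j=\omega\cdot v_j$, so that $\Pi=\prod_je^{-\zeta_j^2/2}\cosh\zeta_j$.
The $\zeta_j$ are complex Gaussian variables of variance $O(m^{-1/4})$, and $\cale|\theta|^2=O(m^{-1/4})$. So, with probability $1-o(1)$, we have $\max_j|\zeta_j|\le m^{-1/9}$ and $\omega\in B$.

Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[-1/2,1/2]$ and supported in $[-1,1]$. Define
\[\psi(a+\ii t)=\tfrac12\log\bigl(\cosh^2a-\chi(t)\sin^2t\bigr)+\tfrac12(t^2-a^2),\qquad\Psi=\sum_{j\in I}\psi(\zeta_j).\]
Since $|\cosh(a+\ii t)|^2=\cosh^2a-\sin^2t$, we have $\Psi\ge\log|\Pi|$.

(i) The Hessian of $\psi$ at $\zeta=a+\ii t$ is $O(\min(1,|\zeta|^2))$ for $|a|\le1$.
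On $\Theta$, the number of $j$ with $|\theta\cdot v_j|>\eta$ is at most $3m^{7/9}\eta^{-2}\le m^{4/5}$.
By \eqref{few}, the Hessian of $\Psi$ is $O(\eta^2+m^{-1/10})$ on $B$.

(ii) When $\max_j|\zeta_j|\le m^{-1/9}$, we have $\Pi=e^R$ and $\Psi=\operatorname{Re}R$ near $\omega$, where $R=\sum_j(\log\cosh\zeta_j-\zeta_j^2/2)$.
Expand $R$ in powers of the $\zeta_j$. The terms of degree at least $12$ contribute $O(m^{1-11/9})$ to $R$ and to its gradient.
For $k=4,6,8,10$, the identity $\cale\zeta_j^k\bar\zeta_l^k=2^kk!(f_j\cdot f_l)^k$, its analogue for $k-1$, and \eqref{four} give
\[\cale\Bigl|\sum_j\zeta_j^k\Bigr|^2+\cale\Bigl|\sum_j\zeta_j^{k-1}f_j\Bigr|^2\le K\sum_{j,l}(f_j\cdot f_l)^k\to0.\]
So $R$ and its gradient tend to $0$ in probability.

(iii) For $|a|\le\eta$ we have $e^{-a^2/2}|\cosh(a+\ii t)|\le e^{-(\sin^2t)/4}$.
By \eqref{arcs}, for $h\in H$ the expression in (iii) is at most $(3n)^{r/2}e^{-L/5}$. This tends to $0$, since $r\le m^{3/4}$. \qed

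\subsection{Large frequencies for a small set.}

From now on $r=o(m^{1/2})$ and $U$ is otherwise arbitrary.
Let $H=\Theta$ be the ball of $\R^U$ of radius $c_0$ for the norm $\|\cdot\|_1$, where $c_0$ is a small absolute constant. Put
\[\phi_h(\theta)=\cale e^{(h+\ii\theta)\cdot C_U}\big/\cale e^{h\cdot C_U}.\]
We need two classical inequalities.
Finner's inequality \cite{Fin} states that $\cale\prod_jF_j\le\prod_j(\cale F_j^N)^{1/N}$ if the $F_j\ge0$ are functions of independent variables and each variable occurs in at most $N$ of them.
Hal\'asz's inequality \cite{Hal} implies that if $a_1,\dots,a_r$ are positive integers and no value is repeated more than $M$ times, then a sum $\sum\pm a_l$ with random signs takes any given value with probability at most $KMr^{-3/2}$.

\begin{lemme}\label{rho}
Let $w$ be half the sum of $2r$ independent signs, let $w_1,\dots,w_{4r}$ be independent copies of $w$, and put
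$\rho=\frac2\pi\int_{-\pi/4}^{\pi/4}\prod_l\cos^2(2w_lt)\,dt$. Then $\cale\rho^r\le(K/r)^r$.
\end{lemme}

\begin{proof}
Given the $w_l$, the number $\rho$ is the probability that two independent sums $\sum\pm w_l$ coincide.
Let $M$ be the least integer such that one can select $r$ of the $|w_l|$, all positive, with no value repeated more than $M$ times. Put $M=\infty$ if there is none. Then $\rho\le\min(1,KMr^{-3/2})$.

Let $1\le j\le r$ and suppose that $M>j$. Then fewer than $r/j$ positive values occur $j$ times or more, and the other positive values account for fewer than $r$ indices.
So $3r$ of the $|w_l|$ lie in a subset of $\{0,\dots,r\}$ with at most $2r/j$ elements. The atoms of $|w|$ are at most $2/\sqrt r$, whence
\[P(M>j)\le2^{r+1}2^{4r}(4\sqrt r/j)^{3r}\le(K\sqrt r/j)^{3r}.\]
Thus $P(M>r)\le(K/r)^r$, and a dyadic summation gives $\cale(M^r1_{M\le r})\le(K\sqrt r)^r$. The lemma follows.
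\end{proof}

\begin{lemme}\label{minorsmall}
For all large $m$ and all $h\in H$,
\[\int_{\T\setminus\Theta}|\phi_h(\theta)|\,d\theta\le(K/r)^re^{-cm/r}+2^re^{-cm}.\]
\end{lemme}

\begin{proof}
We first remove $h$ by the coupling of Edwards and Sokal \cite{ES}.
Draw $s$ with weight proportional to $e^{h\cdot C_U}$. Then mark each pair $\{j,j+u\}$ with $h_us_js_{j+u}>0$, independently, with probability $1-e^{-2|h_u|}$.
An unmarked pair has weight $e^{-|h_u|}$ whatever its signs. So, given the marks, the signs on the set $J$ of points lying in no marked pair are uniform and independent of each other and of the other signs.
Given $s$, the mean number of marks is at most $2c_0m$. Hence $|J|\ge0.99m$ except with probability $e^{-cm}$.

Fix such a set $J$ and the signs outside it. It suffices to bound by $(K/r)^re^{-cm/r}$ the integral of $|\phi|$, where $\phi(\theta)$ is the average of $e^{\ii\theta\cdot C_U}$ over the signs on $J$.

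Let $N=\lfloor m/5\rfloor$. In a random partition $J=J_1\cup J_2$, the number of $j\in J_1$ with $j+u\in J_2$ has mean at least $0.245m$.
By the bounded differences inequality, there is a partition for which it is at least $N$ for all $u\in U$.
Choose sets $U_j\subset\{u\in U:j+u\in J_2\}$, for $j\in J_1$, so that each $u\in U$ belongs to exactly $N$ of them.

Let $x$ be the difference of two independent sequences of signs on $J_2$, extended by $0$.
The Cauchy--Schwarz inequality in the signs on $J_1$, followed by Finner's inequality, gives
\[|\phi(\theta)|^2\le\cale\prod_{j\in J_1}|\cos(\alpha\star x)_j|\le\prod_{j\in J_1}\bigl(\cale\cos^{2r}(\alpha\star x)_j\bigr)^{1/(2r)}.\]
Write $\cos^{2r}t=\cale e^{2\ii wt}$ and average over $x$ first. We obtain
\[|\phi(\theta)|\le\prod_{j\in J_1}q_j(\theta)^{1/(4r)},\qquad q_j(\theta)=\cale\prod_{u\in U_j}\cos^2(2w\theta_u).\]
We bound the square root of this product once pointwise and once on average.

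Put $t_u=\min(1,r\theta_u^2)$. The variable $\sin^2(2w\theta_u)$ has mean $\frac12(1-\cos^{2r}2\theta_u)\ge ct_u$ and $L^2$ norm at most $Kt_u$.
The Paley--Zygmund inequality, applied to the sum of these variables over $U_j$, gives $q_j\le\exp(-c\min(1,\sum_{u\in U_j}t_u))$.
Outside $\Theta$ we have $r|\theta|^2\ge c_0^2$, and so
\[\sum_j\min\Bigl(1,\sum_{u\in U_j}t_u\Bigr)\ge N\min\Bigl(1,\sum_{u\in U}t_u\Bigr)\ge c_0^2N.\]
Hence $\prod_jq_j^{1/(8r)}\le e^{-cm/r}$ on $\T\setminus\Theta$.

Now let $\theta$ be uniform on $\T$. For large $m$ we have $1/(8r)\ge4r/N$. Finner's and Jensen's inequalities give
\[\cale_\theta\prod_jq_j^{1/(8r)}\le\prod_j\bigl(\cale_\theta q_j^{4r}\bigr)^{1/N}=\prod_j\bigl(\cale\rho^{|U_j|}\bigr)^{1/N}\le\cale\rho^r.\]
We conclude by lemma \ref{rho}.
\end{proof}

\subsection{Proof of proposition \ref{lltsmall}.}

We apply lemma \ref{saddle} with $W=C_U$ and $\Sigma=m\Id$, which is the covariance matrix of $C_U$.

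Barvinok \cite[Theorem 1.2]{Bar} proved that $\cale e^f\ne0$ for a complex multilinear polynomial $f$ of degree $2$ in independent signs if, for each variable, the moduli of the coefficients of the monomials containing it have sum at most $0.55/\sqrt2$.
So $\log\cale e^{\omega\cdot C_U}$ is holomorphic for $\|\omega\|_1\le1/6$. Its real part is at most $m/6$ there, so by the Borel--Carath\'eodory inequality its modulus is at most $m$ for $\|\omega\|_1\le1/12$.
By Cauchy's formula, the joint cumulants of the $C_u$ satisfy
\[|\kappa(u_1,\dots,u_k)|\le m(12k)^k\le mK^kk!.\]
A cumulant is a combination of products of moments over the blocks of partitions. By lemma \ref{even}, it vanishes unless $(u_1,\dots,u_k)$ is balanced. On $B$ we have $\Pi=e^R$, where
\[R=\sum_{k\ge3}R_k,\qquad R_k=\frac1{k!}\sum_{u_1,\dots,u_k}\kappa(u_1,\dots,u_k)\,\omega_{u_1}\cdots\omega_{u_k}.\]
We take $\Psi=\operatorname{Re}R$.

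(i) Given all entries but one of a balanced $k$-tuple, there are at most $2^k$ choices for the last.
So on $B$ the absolute row sums of the symmetric matrix $(\partial^2R/\partial\omega_u\partial\omega_v)$ are at most $m\sum_{k\ge3}k^2(2K)^k(2c_0)^{k-2}$. This is at most $m/8$ if $c_0$ is small, which is the required bound in the coordinates $\sqrt m\,\omega$.

(ii) On $B$, both $R_k$ and its gradient are at most $mkK^k(2c_0)^{k-1}$ in norm. So the terms with $k>\log m$ contribute $o(1)$ if $c_0$ is small.
For $3\le k\le\log m$, the orthogonality of monomials in complex Gaussian variables and the bound $N_k\le(2r)^{k-1}$ give
\[\cale|R_k|^2=\frac{(2/m)^k}{k!}\sum\kappa(u_1,\dots,u_k)^2\le K^kk!\,\frac{r^2}m\Bigl(\frac rm\Bigr)^{k-3},\]
and $\cale|\nabla R_k|^2\le k\,\cale|R_k|^2$. The sum of all these $L^2$ norms is $O(r/\sqrt m)$, which tends to $0$.

(iii) By (i), $\Pi(h)\le e^{m|h|^2/16}$ on $H$. Since $\cale\|h\|_1\le r/\sqrt m$ and $\cale\, m|h|^2=r$, with probability $1-o(1)$ we have $\omega\in B$ and $\Pi(h)\le e^{\sqrt m}$.
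The expression in (iii) equals $m^{r/2}\Pi(h)\int_{\T\setminus\Theta}|\phi_h|$. Put $\nu=\sqrt m/r$, which tends to infinity. By lemma \ref{minorsmall}, this expression is at most
\[\exp\Bigl(\sqrt m\,\bigl(1+\nu^{-1}\log(K\nu)-c\nu\bigr)\Bigr)+(4m)^{r/2}e^{\sqrt m-cm},\]
which tends to $0$. \qed

\end{document}
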